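# Quantum Natural Stochastic Layerwise Descent without Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sohail, Heidari and Pradhan proved that their single-shot natural gradient method, 2-QNSCD, converges up to a constant residual error. Their hypothesis uses a regularized metric and implies the Euclidean Polyak–Łojasiewicz inequality, so the guarantee deteriorates on ill-conditioned circuits. We give a single-shot method whose guarantee needs no regularization, no smoothness assumption and no lower bound on the eigenvalues of the metric. Suppose a circuit with $L$ layers satisfies a layerwise geometric inequality with constant $\mu$, for a metric of total effective dimension $r$. Then expected excess loss $\epsilon$ is reached with $O(rL/(\mu^2\epsilon))$ samples, for all small $\epsilon$. The hypothesis of 2-QNSCD is a special case. On an explicit $d$-qubit family our bound is $O(d/\epsilon)$, although the Polyak–Łojasiewicz constant is exponentially small. For $\mu$ bounded below, the bound is optimal among all adaptive single-copy protocols.

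## I. Introduction

Training a parameterized quantum circuit (PQC) on quantum data consumes the data, because an unknown state cannot be copied before it is measured. The number of samples is therefore a basic cost of training. Quantum natural gradient descent [2] measures steps by their effect on the state, which should make this cost insensitive to a poor choice of parameters.

Sohail, Heidari and Pradhan [1] studied this question with single-shot measurements. They introduced the ensemble-based quantum Fisher information metric (E-QFIM) $\mathcal F$ and the algorithm 2-QNSCD. For a circuit with $c$ parameters, their main theorem assumes pairwise $\mathsf L_2$-smoothness and the regularized quadratic geometric information (QGI) inequality

$$\tfrac12\nabla\mathcal L^{\mathsf T}\Big(\frac{\mathcal F}{c-1}+2\beta I\Big)^{-1}\nabla\mathcal L\ \ge\ \bar\mu\,(\mathcal L-\mathcal L^\star).\tag{1}$$

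It concludes that the expected excess loss contracts by a factor $1-4\bar\mu\beta/(c^2\mathsf L_2)$ per iteration, down to a constant residual. They point out three limitations: (i) the residual does not vanish, (ii) the contraction degrades quadratically with the number of qubits, and (iii) condition (1) effectively reduces to the Polyak–Łojasiewicz (PL) inequality. Indeed, (1) always implies

$$\tfrac12\|\nabla\mathcal L\|^2\ge\nu\,(\mathcal L-\mathcal L^\star),\qquad \nu:=2\beta\bar\mu.\tag{2}$$

Under (2), random coordinate descent already reaches any accuracy $\epsilon$ with $\tilde O(c^2/(\nu^2\epsilon))$ shots and uses no metric [3]. The main difficulty is thus (iii). Without regularization, the inverse of an estimated metric can be enormous. A measurement outcome too rare to appear in the data can also dominate the true metric in some direction.

We overcome this difficulty without estimating the metric accurately. We use the E-QFIM of the ensemble that remains after the loss has been measured. For this metric, the natural gradient of a layer is the slope of a classical linear regression. The change in loss is bounded by a *bounded* function of the regression's predictions, so a wild prediction on a rare outcome costs only as much as that outcome's probability.

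We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The pseudoinverse of $\mathbf A$ is $\mathbf A^+$, and $\|\cdot\|$ is the Euclidean or operator norm. Proofs are in the Supplement.

## II. Results

**Overview of the results.**

- **Descent without assumptions.** One update from $2n$ samples lowers the expected loss by a constant times the squared natural gradient norm of a layer, up to an error $O(d/n)$. Here $d$ is the number of parameters in the layer, and the constants are universal (Theorem 1).
- **Convergence without regularization.** Under an unregularized layerwise QGI inequality on a sublevel set, the contraction factor per update is $1-\mu/(10L)$ and every accuracy is attainable (Theorems 2 and 3). The same theorems cover condition (1) (Corollary 1).
- **An exponential separation.** Within the architecture of [1], our constant $\mu$ can be $1/10$ while $\nu=2^{-\Omega(d)}$ (Proposition 1).
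- **Optimality.** The sample bound is tight for $\mu\ge1/16$ (Theorem 4). It becomes false if our metric is replaced by the E-QFIM of the input (Proposition 2).

**PQC architecture.** We consider finite-dimensional circuits

$$U(\boldsymbol\theta)=W_L\cdots W_1,\qquad W_a=V_a\exp\Big(-i\sum_{p=1}^d\theta_{a,p}H_{a,p}\Big),\qquad c=dL.$$

The $V_a$ are fixed unitaries. Within each layer, the Hermitian generators $H_{a,1},\dots,H_{a,d}$ commute. The architecture of [1] is the case where $2H_{a,p}$ is a Pauli operator on qubit $p$. The gates are known and can be run backwards.

**Quantum learning model.** The learner receives independent labeled states $(|\phi_x\rangle,y)$ from an unknown distribution. A fixed measurement after $U(\boldsymbol\theta)$ predicts $\hat y$. The objective $\mathcal L(\boldsymbol\theta)$ is the expectation of a loss $\ell(y,\hat y)$, scaled to lie in $[0,1]$. After adjoining the label and readout ancillas to the input (see Methods),

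$$\mathcal L(\boldsymbol\theta)=\tfrac12+\tfrac12\operatorname{Tr}\big(R\,U(\boldsymbol\theta)\rho\,U(\boldsymbol\theta)^\dagger\big).\tag{3}$$

Here $\rho$ is the average state of a sample, and $R$ is a known Hermitian operator with $R^2=I$. We write $\mathcal L^\star=\inf\mathcal L$ and $D(\boldsymbol\theta)=\mathcal L(\boldsymbol\theta)-\mathcal L^\star$. We exclude the trivial case of a constant loss.

**The echo metric.** Fix $\boldsymbol\theta$ and a layer $a$. Put $R_a=(W_L\cdots W_a)^\dagger R\,(W_L\cdots W_a)$. An *echo shot*, which is a reversed direct Hadamard test [4], uses one sample:

1. Apply $W_{a-1}\cdots W_1$.
2. Draw a uniform sign $s\in\{\pm1\}$ and apply the unitary $(I+isR_a)/\sqrt2$.
3. Measure $H_{a,1},\dots,H_{a,d}$ jointly, obtaining $\mathbf u\in\mathbb R^d$. Return $(s,\mathbf u)$.

The *echo metric* of the layer is $\mathbf G_a(\boldsymbol\theta):=\operatorname{Cov}(\mathbf u)$. Let $\nabla_a$ denote the gradient in the parameters of layer $a$.

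**Lemma 1 (Gradient and metric from one shot).** *We have $\nabla_a\mathcal L=\mathbb E[s\mathbf u]$. The matrix $\mathbf G_a$ is the $a$-th diagonal block of the E-QFIM evaluated on the input $\frac12(\rho+O\rho O)$, where $O=U^\dagger RU$.*

This input is the state left by measuring the loss observable $O$. It equals $\rho$ wherever the loss is zero.

The next inequality replaces the smoothness assumption. It holds for steps of any length.

**Lemma 2 (Bounded majorization).** *Let $f(\mathbf u)=b+\mathbf w^{\mathsf T}\mathbf u$ be any real affine function. Obtain $\boldsymbol\theta'$ from $\boldsymbol\theta$ by subtracting $\mathbf w$ from the parameters of layer $a$. Then*

$$\mathcal L(\boldsymbol\theta')-\mathcal L(\boldsymbol\theta)\le\mathbb E\big[-s\sin f(\mathbf u)+3\,(1-\cos f(\mathbf u))\big].$$

**Estimation of the natural gradient.** We allow a damping parameter $\lambda\ge0$ in order to include condition (1). The case of main interest is $\lambda=0$. Define

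$$\gamma_a=\nabla_a\mathcal L^{\mathsf T}(\mathbf G_a+\lambda I)^+\nabla_a\mathcal L,\qquad r_a=1+\operatorname{Tr}\big[\mathbf G_a(\mathbf G_a+\lambda I)^+\big]\le d+1.$$

At $\lambda=0$ we have $r_a=1+\operatorname{rank}\mathbf G_a$. Both quantities are then invariant under invertible linear reparameterizations of the layer.

Given $n$ echo shots, let $\hat f(\mathbf u)=\hat b+\hat{\mathbf w}^{\mathsf T}\mathbf u$ minimize

$$\sum_{i=1}^n(s_i-b-\mathbf w^{\mathsf T}\mathbf u_i)^2+(n+1)\lambda\|\mathbf w\|^2,\tag{4}$$

with ties broken by the least $\|\mathbf w\|$. Put

$$h(s,x):=-s\sin x+4(1-\cos x).$$

**Lemma 3 (Distribution-free regression bound).** *For an independent echo shot $(s,\mathbf u)$,*

$$\mathbb E\,h\big(s,\hat f(\mathbf u)/10\big)\le-\frac{\gamma_a}{20}+\frac{18\,r_a}{n+1},$$

*where the expectation is over all $n+1$ shots.*

**Quantum natural stochastic layerwise descent.** The algorithm fits a step on one batch and tests it on a second.

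> **Algorithm 1 (QNSLD).** Input: $\boldsymbol\theta^{(0)}$, $\lambda\ge0$, and batch sizes $n_0,\dots,n_{T-1}\ge1$.
>
> For $t=0,\dots,T-1$:
> 1. Draw $a\in[L]$ uniformly. Take $2n_t$ echo shots for layer $a$ at $\boldsymbol\theta^{(t)}$.
> 2. Compute $\hat f$ from the first $n_t$ shots by (4).
> 3. Let $\hat h$ be the average of $h(s,\hat f(\mathbf u)/10)$ over the other $n_t$ shots.
> 4. If $\hat h\le0$, obtain $\boldsymbol\theta^{(t+1)}$ by subtracting $\hat{\mathbf w}/10$ from layer $a$. Otherwise set $\boldsymbol\theta^{(t+1)}=\boldsymbol\theta^{(t)}$.

**Theorem 1 (One update).** *Fix any circuit, data distribution, point, layer $a$ and $\lambda\ge0$. The change $\Delta$ in the loss caused by one update with batch size $n$ satisfies*

$$\mathbb E\Delta\le-\frac{\gamma_a}{20}+\frac{52\,r_a}{n},\qquad \mathbb E\,e^{n\Delta/34}\le2.$$

**Convergence analysis of QNSLD.** A nonconstant periodic loss violates (1) and (2) at its maximum. Following Ding et al. [3], who made this observation for (2), we work on a sublevel set.

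*Assumption A (Layerwise QGI).* There are $\mu,B>0$ such that

$$\frac12\sum_{a=1}^L\gamma_a(\boldsymbol\theta)\ge\mu\,D(\boldsymbol\theta)\qquad\text{whenever }D(\boldsymbol\theta)<B.$$

Let $r$ be an upper bound for $\sum_a r_a$ on this set. The choice $r=c+L$ is always valid. Write $D_t=D(\boldsymbol\theta^{(t)})$.

**Theorem 2 (Convergence of QNSLD).** *Suppose Assumption A holds and $D_0<B$. Put $\sigma=\mu/(10L)$ and $m=\min_t n_t$. Then $\sigma\le1$, and*

$$\mathbb E D_T\le(1-\sigma)^TD_0+\frac{52\,r}{L}\sum_{t<T}\frac{(1-\sigma)^{T-1-t}}{n_t}+2^Te^{-m(B-D_0)/34}.\tag{5}$$

The last term bounds the probability of leaving the sublevel set. For a constant batch size $n$, the middle term is at most $520r/(\mu n)$. Increasing the batch size during training, an option suggested in [1], gives the following bound.

**Theorem 3 (Sample complexity of QNSLD).** *Suppose Assumption A holds and $0<g\le B-D_0$. For every $\epsilon\in(0,1)$ there is an explicit schedule for which $\mathbb E D_T\le\epsilon$. It uses $T=O\big((L/\mu)\ln(2/\epsilon)\big)$ updates and*

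$$O\Big(\frac{rL}{\mu^2\epsilon}+\frac{L^2\ln^2(2/\epsilon)}{\mu^2g}\Big)$$

*samples. The implied constants are universal. Once $\epsilon\ln^2(2/\epsilon)\le g$, the sample count is $O(rL/(\mu^2\epsilon))$.*

**Corollary 1 (The hypothesis of 2-QNSCD).** *In the architecture of [1], suppose that (1), or just (2), holds on $\{D<B\}$. Let $0<\Lambda\le d/4$ satisfy $\mathbf G_a\preceq\Lambda I$ there for all $a$; the value $\Lambda=d/4$ always does. Then Assumption A holds with $\lambda=\Lambda$. If $\epsilon\ln^2(2/\epsilon)\le B-D_0$, QNSLD attains $\mathbb ED_T\le\epsilon$ with*

$$O\Big(\frac{\Lambda cL}{\nu^2\epsilon}\Big)\le O\Big(\frac{c^2}{\nu^2\epsilon}\Big)$$

*samples.*

Thus the residual disappears under the original hypothesis, and the worst-case order of [3] is recovered. Setting $\lambda=0$ can give exponentially more.

**Proposition 1 (Exponential separation).** *Let $j=\lfloor(d-1)/3\rfloor$. There is a one-layer problem on $d$ qubits, in the architecture of [1], with the following properties.*

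1. *Assumption A holds with $\lambda=0$, $\mu=1/10$ and $B=1/(d+1)$, and $D(\mathbf 0)\le B/4$. Hence QNSLD started at $\mathbf 0$ needs $O(d/\epsilon)$ samples.*
2. *If (2) holds near a minimizer, then $\nu\le4^{-j}$.*
3. *Every continuous path from $\mathbf 0$ that stays in $\{D<B\}$ and reaches $D\le 1/(40(d+1)^2)$ has Euclidean length at least $2^{j-2}$.*

By part 2, the guarantees of [1] and [3] require exponentially many samples here, for every choice of $\beta$. Part 3 shows that the obstacle is real for methods that follow the sublevel set in short Euclidean steps.

**Optimality.** A *$k$-copy protocol* repeatedly measures at most $k$ fresh samples and keeps only classical information between rounds. Its measurements are arbitrary and may be chosen adaptively. Both 2-QNSCD and QNSLD have $k=1$.

**Theorem 4 (Lower bound).** *Let $d,L,k\ge1$, $0<\mu\le L/16$ and $0<\epsilon\le10^{-5}\min\{\mu,1\}$. Put $r=(d+1)L$ and $B=\min\{\mu/2,1/32\}$. There are a circuit with $L$ layers of $d$ commuting Pauli rotations and a family of data distributions such that:*

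1. *Every member satisfies Assumption A with $\lambda=0$ and these $\mu,B,r$, and has $D(\mathbf 0)\le B/2$.*
2. *Every $k$-copy protocol with expected excess loss at most $\epsilon$ on all members needs*

$$\Omega\Big(\frac{rL}{k\,\mu(1+\mu)\,\epsilon}\Big)$$

*samples.*

For $1/16\le\mu\le L/16$, the single-copy sample complexity of this class is therefore $\Theta(rL/(\mu^2\epsilon))$.

Finally, the change of metric cannot simply be dropped.

**Proposition 2 (The input E-QFIM is insufficient).** *For each $0<\epsilon\le1/8$ there is a one-qubit, one-parameter circuit with two possible inputs. Both have $D(0)=2\epsilon$ and satisfy $\frac12(\mathcal L')^2/\mathcal F\ge D$ on $\{D<4\epsilon\}$. Achieving expected excess loss at most $\epsilon$ on both requires at least $1/(192\epsilon^2)$ samples, even with collective measurements.*

With $\mathcal F$ in place of the echo metric, Theorem 3 would promise $O(\ln^2(2/\epsilon)/\epsilon)$ samples for this problem.

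## III. Discussion

Theorems 2 and 3 address the three limitations listed in [1]. Every accuracy is attainable. At fixed depth and $\mu$, the sample count is at most linear in the width. The hypothesis can hold with a constant $\mu$ when the PL constant is exponentially small.

The method has costs. It runs part of the circuit backwards, and it updates after a batch of shots rather than after six. The analysis assumes ideal gates and measurements, and we report no experiments. Corollary 1 does not benefit from unusually small Euclidean smoothness constants, which the bounds of [1, 3] do exploit.

Several questions remain open. Our metric is block diagonal, so it removes ill-conditioning within layers but not between them. For $\mu\ll1$, the upper and lower bounds differ by a factor $1/\mu$. The circuits in Theorem 4 have more qubits than rotations per layer, so we do not claim optimality when the two numbers must be equal.

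## IV. Methods

**Implementation of an echo shot.** Append to each sample a register holding $y$ and ancillas in $|0\rangle$. Let $C$ perform the prediction measurement coherently and then rotate a flag qubit, so that the flag reads $1$ with probability $\ell(y,\hat y)$. Then $R=-C^\dagger Z_{\rm flag}C$ satisfies (3).

The unitary in step 2 equals $e^{is\pi R_a/4}$. To implement it, apply $W_L\cdots W_a$ and $C$, rotate the flag about $Z$, and undo $C$ and those layers. For the architecture of [1], step 3 consists of single-qubit measurements. A shot then costs at most about twice the gates of one coherent prediction.

**QNSLD update rule.** Let $\hat{\mathbf G}$ be the empirical covariance matrix of the $\mathbf u_i$, and let $\hat{\mathbf g}$ be their empirical covariance with the $s_i$. Normalize both by $1/n$. The solution of (4) is

$$\hat{\mathbf w}=\Big(\hat{\mathbf G}+\frac{n+1}{n}\lambda I\Big)^+\hat{\mathbf g},\qquad \hat b=\bar s-\hat{\mathbf w}^{\mathsf T}\bar{\mathbf u},$$

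where bars denote sample means. This is the empirical natural gradient, and it takes $O(nd^2+d^3)$ arithmetic operations. For Pauli rotations $\mathbf u_i\in\{\pm\frac12\}^d$, so at $\lambda=0$ it can be computed exactly in polynomial time. The step may be exponentially long, but the angles can be reduced modulo $2\pi$.

# Supplement Material

## 1. Background and Related Work

The closest results are [1] and [3]. Besides its single-shot theorem, [1] proves convergence under an unregularized QGI inequality. That result assumes exact gradients, an exact metric and smoothness in that metric. The coordinate descent bound of [3] uses a local PL inequality and has success probability about $1-D_0/B$.

The later finite-shot analyses of natural gradient methods known to us retain damping. Naved et al. [5] prove convergence to a stationary neighborhood, with a bound that diverges as the damping vanishes. Chen [6] certifies damped updates using Euclidean smoothness. That work also finds a $1/\epsilon^2$ copy cost at small spectral contrast, an effect similar to Proposition 2. Shadow methods lower the cost of Euclidean gradients by using locality [7] or measurements on many copies [8, 9].

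Several of our ingredients are known:

- The echo circuit comes from [4]. Parallel measurement of derivatives also appears in [10, 11].
- Block-diagonal quantum natural gradient is due to [2].
- Kakade [12] related natural gradients to least squares.
- Leave-one-out bounds based on leverage appear in [13, 14]. Those works modify the linear predictor to control rare inputs. Here Lemma 2 bounds the damage, so ordinary least squares suffices.
- The lower bound follows the Fisher-trace method of [15].

To our knowledge, the majorization in Lemma 2 and the resulting undamped finite-shot guarantees are new.

## 2. Proof of Lemmas 1 and 2

Let $\psi$ purify the state entering layer $a$, and put $\chi=R_a\psi$. Let $P_{\mathbf u}$ be the joint spectral projectors of the layer's generators. Define

$$q(\mathbf u)=\tfrac12\big(\|P_{\mathbf u}\psi\|^2+\|P_{\mathbf u}\chi\|^2\big),\qquad \zeta_{\mathbf u}=\langle\chi|P_{\mathbf u}|\psi\rangle.$$

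Then $|\zeta_{\mathbf u}|\le q(\mathbf u)$ and $\|P_{\mathbf u}\psi\|^2\le2q(\mathbf u)$. Born's rule gives

$$\Pr(s,\mathbf u)=\tfrac14\|P_{\mathbf u}(\psi+is\chi)\|^2=\tfrac12\big(q(\mathbf u)+s\operatorname{Im}\zeta_{\mathbf u}\big).\tag{6}$$

So $\mathbf u$ has law $q$. This is the law of the generators at layer $a$ when the input is $\frac12(\rho+O\rho O)$. The E-QFIM is the symmetrized covariance matrix of the observables $iU^\dagger\partial_{a,p}U$ [1, Theorem 1]. These observables equal $(W_{a-1}\cdots W_1)^\dagger H_{a,p}(W_{a-1}\cdots W_1)$, which proves the claim about $\mathbf G_a$.

Because the generators commute, the step in Lemma 2 replaces $\psi$, up to the global phase $e^{ib}$, by $\psi+\delta$, where

$$\delta=\sum_{\mathbf u}(e^{if(\mathbf u)}-1)P_{\mathbf u}\psi.$$

By (3),

$$\begin{aligned}\mathcal L(\boldsymbol\theta')-\mathcal L(\boldsymbol\theta)&=\operatorname{Re}\langle\chi|\delta\rangle+\tfrac12\langle\delta|R_a|\delta\rangle\\&=-\sum_{\mathbf u}\sin f(\mathbf u)\operatorname{Im}\zeta_{\mathbf u}-\sum_{\mathbf u}(1-\cos f(\mathbf u))\operatorname{Re}\zeta_{\mathbf u}+\tfrac12\langle\delta|R_a|\delta\rangle.\end{aligned}$$

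By (6), the first term is $-\mathbb E[s\sin f]$. The second is at most $\mathbb E[1-\cos f]$. The third is at most

$$\tfrac12\|\delta\|^2=\sum_{\mathbf u}(1-\cos f(\mathbf u))\|P_{\mathbf u}\psi\|^2\le2\,\mathbb E[1-\cos f].$$

This proves Lemma 2. Taking $b=0$ and keeping the terms of first order in $\mathbf w$ gives $\nabla_a\mathcal L=\mathbb E[s\mathbf u]$. ∎

## 3. Proof of Lemma 3

Since $\mathbb Es=0$, the gradient $\nabla_a\mathcal L=\operatorname{Cov}(s,\mathbf u)$ lies in the range of $\mathbf G_a$. Centering $\mathbf u$ and completing the square gives

$$\gamma_a=\max_{f=b+\mathbf w^{\mathsf T}\mathbf u}\Big\{\mathbb E\big[2sf(\mathbf u)-f(\mathbf u)^2\big]-\lambda\|\mathbf w\|^2\Big\}.\tag{7}$$

*The fit to all points.* Take $M=n+1$ independent shots and fit all of them with penalty $M\lambda\|\mathbf w\|^2$. Let $\mathbf X$ have rows $(\mathbf u_i-\bar{\mathbf u})^{\mathsf T}$, and put $\tilde{\mathbf G}=\mathbf X^{\mathsf T}\mathbf X/M$. The fitted values are unique and equal $\mathbf y=\mathbf S\mathbf s$, where

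$$\mathbf S=\frac1M\Big(\mathbf 1\mathbf 1^{\mathsf T}+\mathbf X(\tilde{\mathbf G}+\lambda I)^+\mathbf X^{\mathsf T}\Big),\qquad0\preceq\mathbf S\preceq I.$$

We claim that

$$\mathbb E[\mathbf s^{\mathsf T}\mathbf S\mathbf s]\ge M\gamma_a,\qquad\mathbb E\operatorname{Tr}\mathbf S\le r_a.\tag{8}$$

The quantity $\mathbf s^{\mathsf T}\mathbf S\mathbf s/M$ is the maximum in (7) with the empirical mean in place of $\mathbb E$. Evaluating at the population maximizer gives the first inequality.

For the second, $\operatorname{Tr}\mathbf S=1+\operatorname{Tr}[\tilde{\mathbf G}(\tilde{\mathbf G}+\lambda I)^+]$. If $\lambda=0$, it suffices that the range of $\tilde{\mathbf G}$ lies almost surely in that of $\mathbf G_a$. If $\lambda>0$, the map $\mathbf G\mapsto\operatorname{Tr}[\mathbf G(\mathbf G+\lambda I)^{-1}]$ is concave and increasing. Since $\mathbb E\tilde{\mathbf G}\preceq\mathbf G_a$, Jensen's inequality applies.

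*Leaving out one point.* Let $x_i$ be the prediction at $\mathbf u_i$ of the fit (4) to the other $n$ points. If the response $s_i$ is replaced by $x_i$, that fit also minimizes the objective on all $M$ points. Uniqueness of fitted values gives $x_i=y_i+S_{ii}(x_i-s_i)$, that is,

$$(1-S_{ii})(x_i-y_i)=S_{ii}(y_i-s_i).\tag{9}$$

Write $h_i(x)=h(s_i,x/10)$. This function is $\frac12$-Lipschitz, and its range has length $2\sqrt{17}<9$. Since $|\sin x-x|\le x^2/2$ and $1-\cos x\le x^2/2$, we also have

$$h_i(y)\le-\frac{s_iy}{10}+\frac{y^2}{40}.$$

If $S_{ii}\le\frac12$, then (9) gives $|x_i-y_i|\le2S_{ii}(1+|y_i|)$. Hence

$$h_i(x_i)-h_i(y_i)\le S_{ii}+S_{ii}|y_i|\le S_{ii}+10S_{ii}^2+\frac{y_i^2}{40}\le6S_{ii}+\frac{y_i^2}{40}.$$

If $S_{ii}>\frac12$, then $h_i(x_i)-h_i(y_i)\le9\le18S_{ii}$, however large $x_i$ is.

Summing over $i$ and using $\mathbf S^2\preceq\mathbf S$, we obtain

$$\sum_{i=1}^Mh_i(x_i)\le-\frac{\mathbf s^{\mathsf T}\mathbf S\mathbf s}{10}+\frac{\mathbf s^{\mathsf T}\mathbf S^2\mathbf s}{20}+18\operatorname{Tr}\mathbf S\le-\frac{\mathbf s^{\mathsf T}\mathbf S\mathbf s}{20}+18\operatorname{Tr}\mathbf S.$$

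By exchangeability, each term on the left has the expectation in the lemma. Take expectations, apply (8) and divide by $M$. ∎

## 4. Proof of Theorem 1

Condition on the first batch and put $f=\hat f/10$. Let $\Psi$ be the upper bound in Lemma 2. Writing $h$ for $h(s,f(\mathbf u))$, we have $\Psi=\mathbb Eh-\mathbb E[1-\cos f]$.

The identity

$$h(s,x)=2\sin(x/2)\,\big(-s\cos(x/2)+4\sin(x/2)\big)$$

and Cauchy–Schwarz give $h(s,x)^2\le34(1-\cos x)$. Also $h\ge-1$, and $e^z\le1+z+z^2$ for $z\le1$. Therefore

$$\mathbb Ee^{-h/34}\le1-\frac{\mathbb Eh}{34}+\frac{\mathbb E[1-\cos f]}{34}\le e^{-\Psi/34}.$$

Put $\xi=\Psi-\hat h$. The shots of the second batch are independent, so $\mathbb Ee^{n\xi/34}\le1$. Hence $\Pr(\xi>x)\le e^{-nx/34}$ and $\mathbb E\xi_+\le34/n$.

If the step is accepted, then $\hat h\le0$, and $\Delta\le\hat h+\xi$ by Lemma 2. Otherwise $\Delta=0<\hat h$. In both cases,

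$$\Delta\le\hat h+\xi_+\qquad\text{and}\qquad\Delta\le\xi_+.$$

Now average over the first batch. The first inequality and Lemma 3 give

$$\mathbb E\Delta\le-\frac{\gamma_a}{20}+\frac{18r_a+34}{n}\le-\frac{\gamma_a}{20}+\frac{52r_a}{n},$$

since $r_a\ge1$. The second gives $\mathbb Ee^{n\Delta/34}\le1+\mathbb Ee^{n\xi/34}\le2$. ∎

## 5. Proof of Theorem 2

Average Theorem 1 over the layer and apply Assumption A. Whenever $D_t<B$,

$$\mathbb E[D_{t+1}\mid\text{past}]\le(1-\sigma)D_t+\frac{52r}{Ln_t}.\tag{10}$$

The loss is continuous and nonconstant, so some point has $0<D<B$. Applying (10) there with $n_t\to\infty$ shows that $\sigma\le1$.

Let $E_t$ be the event that $D_i<B$ for all $i<t$. The event $E_{t+1}\subseteq E_t$ is determined by time $t$. Thus (10) gives

$$\mathbb E[D_{t+1}\mathbf 1_{E_{t+1}}]\le(1-\sigma)\,\mathbb E[D_t\mathbf 1_{E_t}]+\frac{52r}{Ln_t}.$$

Iterating bounds $\mathbb E[D_T\mathbf 1_{E_T}]$ by the first two terms of (5).

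Since $m\le n_t$, Theorem 1 and Jensen's inequality give $\mathbb E[e^{m(D_{t+1}-D_t)/34}\mid\text{past}]\le2$. So $2^{-t}e^{m(D_t-D_0)/34}$ is a nonnegative supermartingale starting at $1$. Its maximal inequality yields

$$\Pr(E_T^{\,c})\le2^Te^{-m(B-D_0)/34}.$$

Because $D_T\le1$, this proves (5). ∎

## 6. Proof of Theorem 3 and Corollary 1

Put $\epsilon_t=(1-\sigma/2)^t$, and let $T$ be the first index with $\epsilon_T\le\epsilon/2$. Then $T\le1+(2/\sigma)\ln(2/\epsilon)$. Choose

$$n_t=\Big\lceil\frac{1040\,r}{\mu\epsilon_t}+\frac{34\,(T+\ln(2/\epsilon))}{g}\Big\rceil.$$

This gives $52r/(Ln_t)\le\sigma\epsilon_t/2$. Since $D_0\le1=\epsilon_0$, induction shows that the first two terms of (5) total at most $\epsilon_T\le\epsilon/2$. The last term is also at most $\epsilon/2$.

The sample count is $2\sum_{t<T}n_t$. The stated bound follows from the bound on $T$ and from

$$\sum_{t<T}\frac1{\epsilon_t}\le\frac2\epsilon\cdot\frac2\sigma=\frac{40L}{\mu\epsilon}.$$

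The final simplification in Theorem 3 uses $r\ge L$.

For the corollary, $\|\mathbf u\|^2=d/4$ gives $\operatorname{Tr}\mathbf G_a\le d/4$. With $\lambda=\Lambda$ we have

$$\gamma_a\ge\frac{\|\nabla_a\mathcal L\|^2}{2\Lambda},\qquad r_a\le1+\frac d{4\Lambda}\le\frac d{2\Lambda}.$$

Apply Theorem 3 with $\mu=\nu/(2\Lambda)$ and $r=c/(2\Lambda)$. ∎

## 7. Proof of Proposition 1

*Construction.* Let $\mathbf A$ be the $d\times d$ binary matrix with rows $\mathbf x_l=\mathbf e_l+\mathbf e_{l-1}+\mathbf e_{l-3}$, omitting unit vectors with nonpositive index. It is unit lower triangular.

The solution of $\mathbf A\mathbf v=\mathbf e_1$ begins $1,-1,1$ and alternates in sign. For $l\ge4$ it obeys $|v_l|=|v_{l-1}|+|v_{l-3}|\ge2|v_{l-3}|$. So the least singular value of $\mathbf A$ is at most $2^{-j}$. Let $\mathbf z$ be a corresponding unit left singular vector.

Put $\mathbf x_0=\mathbf 0$ and $z_0=0$. Use one layer of $Z$ rotations. Take the input and readout to be

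$$\frac1{\sqrt{d+1}}\sum_{l=0}^de^{iz_l/2}|\mathbf x_l\rangle,\qquad R=I-2|\Omega\rangle\langle\Omega|,\qquad|\Omega\rangle=\frac1{\sqrt{d+1}}\sum_{l=0}^d|\mathbf x_l\rangle.$$

With $\boldsymbol\varphi=\mathbf A\boldsymbol\theta+\mathbf z/2$ and $\varphi_0=0$, the loss is

$$\mathcal L=1-\omega^2=\frac1{(d+1)^2}\sum_{l,l'=0}^d\big(1-\cos(\varphi_l-\varphi_{l'})\big),\qquad\omega=\Big|\frac1{d+1}\sum_{l=0}^de^{i\varphi_l}\Big|.\tag{11}$$

Thus $\mathcal L^\star=0$ and $\mathcal L\le\|\boldsymbol\varphi\|^2/(d+1)$. In particular, $D(\mathbf 0)\le B/4$.

*Part 1.* Suppose $\mathcal L<B$. Let $\alpha_l$ be $\varphi_l$ minus the argument of $\sum_le^{i\varphi_l}$. Then $\sum_l(1-\cos\alpha_l)=(d+1)(1-\omega)<1$. So every $\cos\alpha_l$ is positive, and $\sin^2\alpha_l\ge1-\cos\alpha_l$.

Up to a common phase, the output state has amplitudes $e^{i\alpha_l}/\sqrt{d+1}$. Its image under $R$ has amplitudes $(e^{i\alpha_l}-2\omega)/\sqrt{d+1}$. The layer commutes with the measured projectors, so in (6) the outcome $\mathbf x_l$ has

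$$\operatorname{Im}\zeta_l=-\frac{2\omega\sin\alpha_l}{d+1},\qquad0<q_l\le\frac5{d+1}.$$

The $d+1$ possible outcomes are affinely independent, so every function of the outcome is affine. Hence (7) gives

$$\gamma_1=\sum_l\frac{(\operatorname{Im}\zeta_l)^2}{q_l}\ge\frac45\,\omega^2(1-\omega)\ge\frac{\mathcal L}5.$$

The last step uses $\omega^2\ge\frac12$ and $1-\omega\ge\mathcal L/2$. Theorem 3 now applies with $r=d+1$ and $g=3B/4$.

*Part 2.* By (11), the Hessian at a minimizer is positive definite and at most $2\mathbf A^{\mathsf T}\mathbf A/(d+1)$. Its least eigenvalue is therefore at most $4^{-j}$. Expanding (2) along the corresponding eigenvector bounds $\nu$ by this eigenvalue.

*Part 3.* On $\{D<B\}$ all the phases lie in an open half circle, by Part 1. At the start of the path, $|\varphi_l-\varphi_{l'}|<\pi$ for all $l,l'$. By continuity this remains true along the path.

Use $1-\cos x\ge2x^2/\pi^2$ in the terms of (11) that involve index $0$. This gives

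$$\mathcal L\ge\frac{4\|\boldsymbol\varphi\|^2}{\pi^2(d+1)^2}.$$

So the endpoint has $\|\boldsymbol\varphi\|\le\frac14$, and

$$2^{-j}\|\boldsymbol\theta\|\ge|\mathbf z^{\mathsf T}\mathbf A\boldsymbol\theta|=\big|\mathbf z^{\mathsf T}\boldsymbol\varphi-\tfrac12\big|\ge\tfrac14.\qquad∎$$

## 8. Proof of Theorem 4

We first construct, for $0<\kappa\le\frac12$, a family with QGI constant $\kappa/8$. We then increase the constant by repeating layers.

*Construction.* Take a control qubit $0$ and $d$ registers of $L$ qubits each. On register $p$, let

$$\Gamma_{a,p}=Z^{\otimes(a-1)}\otimes X\otimes I^{\otimes(L-a)}.$$

These operators anticommute within each register. Set $H_{a,p}=\frac12Z_0\Gamma_{a,p}$, $V_a=I$ and $R=-X_0$.

Put $Q(\boldsymbol\theta)=U(\boldsymbol\theta)^\dagger X_0U(\boldsymbol\theta)$. Then

$$Q=|0\rangle\langle1|\otimes\bigotimes_{p=1}^dT_p+\text{h.c.},\qquad T_p=e^{i\theta_{1,p}\Gamma_{1,p}/2}\cdots e^{i\theta_{L,p}\Gamma_{L,p}}\cdots e^{i\theta_{1,p}\Gamma_{1,p}/2}.$$

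Multiplying from the middle outwards gives $T_p=\eta_0I+i\sum_a\eta_a\Gamma_{a,p}$, where

$$\eta_0=\prod_{a}\cos\theta_{a,p},\qquad\eta_a=\sin\theta_{a,p}\prod_{a'>a}\cos\theta_{a',p}.$$

Write $\boldsymbol\theta^p=(\theta_{a,p})_{a\in[L]}$. The map $\boldsymbol\theta^p\mapsto\boldsymbol\eta(\boldsymbol\theta^p)$ is a system of spherical coordinates on the unit sphere in $\mathbb R^{L+1}$. The columns of its Jacobian are orthogonal, with norms between $|\eta_0|$ and $1$.

The unknown parameter $\boldsymbol\vartheta$ lies in the cube $[-b,b]^c$, where $cb^2=\frac18$. The data have a single label. They form an ensemble of pure states with average

$$\rho_{\boldsymbol\vartheta}=\frac{I+\kappa Q(\boldsymbol\vartheta)}{\operatorname{Tr}I}.$$

The excess loss is then $D=\frac\kappa2(1-K)$, where

$$K(\boldsymbol\theta,\boldsymbol\vartheta)=\frac{\operatorname{Tr}[Q(\boldsymbol\theta)Q(\boldsymbol\vartheta)]}{\operatorname{Tr}I}=\prod_{p=1}^dK_p,\qquad K_p=\boldsymbol\eta(\boldsymbol\theta^p)^{\mathsf T}\boldsymbol\eta(\boldsymbol\vartheta^p).$$

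Set $B=\kappa/16$. Since $K(\mathbf 0,\boldsymbol\vartheta)=\prod_{a,p}\cos\vartheta_{a,p}$, we have $D(\mathbf 0)\le\kappa\|\boldsymbol\vartheta\|^2/4\le B/2$.

*Assumption A.* If $D<B$, then $|K_p|\ge K>\frac78>\cos\frac\pi6$ for every $p$. Each $\boldsymbol\eta(\boldsymbol\vartheta^p)$ is within angle $\frac12<\frac\pi6$ of the pole $\boldsymbol\eta(\mathbf 0)$. Hence $|\eta_0(\boldsymbol\theta^p)|\ge\frac12$.

The component of $\boldsymbol\eta(\boldsymbol\vartheta^p)$ tangent to the sphere at $\boldsymbol\eta(\boldsymbol\theta^p)$ has squared length $1-K_p^2$. Therefore

$$\|\nabla K\|^2\ge\frac{K^2}4\sum_p(1-K_p^2)\ge\frac{K^2(1-K^2)}4\ge\frac{1-K}4.$$

The state measured in an echo shot is a mixture of unitary conjugates of $\rho_{\boldsymbol\vartheta}$. Thus $q(\mathbf u)\le\frac32\,2^{-d}$, which gives $\mathbf G_a\preceq\frac12I$. By (7),

$$\frac12\sum_a\gamma_a\ge\|\nabla\mathcal L\|^2\ge\frac{\kappa^2}{16}(1-K)=\frac\kappa8D.$$

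*Training determines the parameter.* Take $\boldsymbol\vartheta,\boldsymbol\vartheta'$ in the cube. Let $\alpha_p$ be the angle between $\boldsymbol\eta(\boldsymbol\vartheta^p)$ and $\boldsymbol\eta(\boldsymbol\vartheta'^p)$.

Both vectors lie in the geodesically convex cap of radius $\frac12$ about the pole. The coordinates map $(-\frac\pi2,\frac\pi2)^L$ diffeomorphically onto the open hemisphere. On the cap, their inverse is $(1/\cos\frac12)$-Lipschitz. Hence

$$\tfrac34\|\boldsymbol\vartheta-\boldsymbol\vartheta'\|^2\le\sum_p\alpha_p^2\le\|\boldsymbol\vartheta-\boldsymbol\vartheta'\|^2\le1.$$

Now use $\cos\alpha_p\le e^{-\alpha_p^2/2}$, and $1-e^{-x/2}\ge x/3$ on $[0,1]$. This gives

$$1-K(\boldsymbol\vartheta',\boldsymbol\vartheta)\ge\tfrac14\|\boldsymbol\vartheta-\boldsymbol\vartheta'\|^2.$$

The quantity $\sqrt{2(1-K)}$ is the normalized Hilbert–Schmidt distance between the two operators $Q$. Given the protocol's output $\hat{\boldsymbol\theta}$, let $\hat{\boldsymbol\vartheta}$ be a nearest point of the cube in this distance. The triangle inequality gives $1-K(\hat{\boldsymbol\vartheta},\boldsymbol\vartheta)\le4(1-K(\hat{\boldsymbol\theta},\boldsymbol\vartheta))$. So expected excess loss at most $\epsilon$ implies

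$$\mathbb E\|\hat{\boldsymbol\vartheta}-\boldsymbol\vartheta\|^2\le32\epsilon/\kappa.\tag{12}$$

*Information per sample.* For real $\mathbf x$, the operator $x_0I+i\sum_ax_a\Gamma_{a,p}$ has norm $\|\mathbf x\|$. So for every unit direction $\mathbf v$,

$$\|\partial_{\mathbf v}Q\|\le\sum_p\|\mathbf v^p\|\le\sqrt d,\qquad\pm\,\partial_{\mathbf v}\rho_{\boldsymbol\vartheta}\preceq2\kappa\sqrt d\,\rho_{\boldsymbol\vartheta}.$$

For $l$ copies the last factor becomes $2l\kappa\sqrt d$. Hence the score of any measurement on $l$ copies, meaning the gradient of its log-likelihood, has norm at most $2l\kappa\sqrt d$.

The scores of successive rounds are martingale differences. For a $k$-copy protocol using at most $N$ samples, the Fisher information $\mathbf J$ of the transcript therefore satisfies

$$\operatorname{Tr}\mathbf J\le4kN\kappa^2d.$$

We apply the van Trees inequality [16]. For a regular $c$-parameter model, and a smooth prior that vanishes on the boundary of the cube and has Fisher information $\mathbf J_0$, it states that every estimator has Bayes squared error at least

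$$\frac{c^2}{\mathbb E\operatorname{Tr}\mathbf J+\operatorname{Tr}\mathbf J_0}.$$

Our likelihoods are smooth with bounded scores, so the inequality applies. The prior $\prod_{a,p}b^{-1}\cos^2(\pi\vartheta_{a,p}/2b)$ has $\operatorname{Tr}\mathbf J_0=c\pi^2/b^2=8\pi^2c^2$. Combining with (12),

$$4kN\kappa^2d+8\pi^2c^2\ge\frac{c^2\kappa}{32\epsilon}.$$

For $\epsilon\le\kappa/(512\pi^2)$ this yields

$$N\ge\frac{dL^2}{256\,k\kappa\epsilon}.\tag{13}$$

*Repeating layers.* Given $\mu$, set $\kappa=\min\{8\mu,\frac12\}$, $m=\lceil16\mu\rceil\le L$ and $L'=\lfloor L/m\rfloor\ge L/(2m)$. Build the family above with $L'$ layers. Repeat each layer consecutively at least $m$ times, with separate parameters, to obtain $L$ layers.

The loss depends only on the sums of the repeated angles, so $\|\nabla\mathcal L\|^2$ grows by a factor of at least $m$. The bound $\mathbf G_a\preceq\frac12I$ is unchanged. Thus Assumption A holds with constant $m\kappa/8\ge\mu$.

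Any output for this circuit gives an output with the same loss for the $L'$-layer circuit. So (13) holds with $L'$ in place of $L$. Since $\kappa m^2=O(\mu(1+\mu))$, the theorem follows. ∎

## 9. Proof of Proposition 2

Put $A=8\epsilon$, $H=Z/2$ and $R=-X$. Take the two pure inputs with Bloch vectors

$$\big(A\cos\tfrac\pi3,\ \pm A\sin\tfrac\pi3,\ \sqrt{1-A^2}\big).$$

Then $\mathcal F=A^2/4$ and $D_\pm(\theta)=\frac A2(1-\cos(\theta\pm\frac\pi3))$. In particular, $D_\pm(0)=2\epsilon$. Where $D_\pm<A/2$ the cosine is positive, so

$$\frac{(\mathcal L')^2}{2\mathcal F}=\tfrac12\sin^2\big(\theta\pm\tfrac\pi3\big)\ge\frac{D_\pm}A\ge D_\pm.$$

For every $\theta$ we have $D_+(\theta)+D_-(\theta)\ge A/2$. Let $\tau$ be the total variation distance between the protocol's two output distributions. The two expected excess losses then sum to at least $\frac A2(1-\tau)$. If both are at most $\epsilon$, it follows that $\tau\ge\frac12$.

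The two inputs have squared overlap $1-3A^2/4$. With $N$ samples,

$$\tau^2\le1-(1-3A^2/4)^N\le3NA^2/4.$$

Hence $N\ge1/(3A^2)=1/(192\epsilon^2)$. ∎
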